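\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ctree}{\hat c^{\,\mathrm{tree}}_T}

\title{Decision-Making with Dependent Data:\\ Optimal Formulations and the Exact Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

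\begin{abstract}
Bennouna and Van Parys identified the least conservative data-driven formulation that disappoints with probability $e^{-a}$ on $T$ independent samples. As $a$ grows, it is variance penalized, then entropic, then robust. We solve the same problem when the data are only known to be stationary with mixing coefficients $\beta(k)\le Ce^{-\psi(k)}$, for a class of rates that includes geometric and stretched-exponential mixing. Dependence costs an explicit number of observations,
\[
G(a)\sim\psi^{-1}(a)+2\psi^{-1}(a/2)+4\psi^{-1}(a/4)+\cdots\qquad(\log_2a\text{ terms}).
\]
While $G(a)/T$ stays below one, the optimal formulation adds the penalty $\sigma\sqrt{2a/(T-G(a))}$, where $\sigma^2$ is the long-run variance of the loss. We construct a distributionally robust formulation that attains this penalty at every law in the class and is valid at every sample size. No valid formulation improves on it by a constant factor at any regular Markov chain, which includes independent data. When $G(a)/T$ stays above one, the robust formulation that ignores the data is optimal. For $\psi(k)=\kappa k$ the transition occurs at $a\sim\kappa T/\log_2T$. The entropic phase is thus replaced by a critical phase in which the effective sample size drains to zero.
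\end{abstract}

\section{Data-Driven Decision Making with Dependent Data}

Let $\cX$ be a compact metric space of decisions and $\Sigma=\{1,\dots,d\}$ a set of scenarios. The loss $\ell(x,i)$ is continuous in $x$, and we write $\ell_x=\ell(x,\cdot)\in\mathbb R^d$. The scenarios $(\xi_t)_{t\in\mathbb Z}$ form a stationary process with unknown law $\Pb$ and one-step marginal $p$. After observing $\xi_1,\dots,\xi_T$, we wish to approximate
\[
c^\star(\Pb)=\min_{x\in\cX}c(x,\Pb),\qquad c(x,\Pb)=\Eb_\Pb\,\ell(x,\xi_0)=\ip{\ell_x}{p}.
\]

\begin{example}[Newsvendor problem]
The decision is a fixed stock level, $\xi_t$ is the demand on day $t$, and $c(x,\Pb)$ is the long-run daily cost. Demand is serially dependent in an unknown way. A year of data may look independent and still be an unrepresentative stretch of a dependent process.
\end{example}

For independent data, Bennouna and Van Parys \cite{BVP} fix a disappointment probability $e^{-a_T}$ and look for the least conservative formulation that achieves it. They find sample variance penalization for $a_T\ll T$, Kullback--Leibler distributionally robust optimization (DRO) for $a_T$ of order $T$, and robust optimization for $a_T\gg T$. They expect the analysis to extend to processes that obey suitable deviation principles. A decision-maker, however, seldom knows a model of the dependence. The usual assumption is only a bound on how fast it fades, and we ask which formulation is optimal under that assumption.

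Let $\beta_\Pb(k)$ be the total variation distance between the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ and the product of their laws. Fix $C>0$ and a concave increasing bijection $\psi$ of $[0,\infty)$ such that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:psi}
\psi(tk)\ge t^\gamma\psi(k)\qquad\text{for all }t\ge1,\ k\ge0 .
\end{equation}
The main examples are $\psi(k)=\kappa k^\gamma$. The model is
\[
\cM=\{\Pb\text{ stationary}:\|\Pb\|\le C\},\qquad \|\Pb\|=\sup_{k\ge1}e^{\psi(k)}\beta_\Pb(k).
\]
The long-run variance of $f\in\mathbb R^d$ is $\sigma_\Pb^2(f)=\sum_{k\in\mathbb Z}\Cov_\Pb(f(\xi_0),f(\xi_k))$. In \cite{BVP}, accuracy is compared on the interior of the simplex. The following laws play that role here.

\begin{definition}[Regular laws]
The set $\cM^\circ$ consists of the stationary Markov chains $\Pb$ of any finite order such that all transition probabilities are positive, $\|\Pb\|<C$, and every eigenvalue other than $1$ of the transition matrix has modulus less than $\exp(-\lim_k\psi(k)/k)$.
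\end{definition}

The eigenvalue condition is automatic if $\psi(k)=o(k)$. Every i.i.d.\ law with full support is regular.

\subsection{Prediction Problems}

A \emph{predictor} is a sequence of functions $\hat c_T(x)$ of the decision and of $\xi_1,\dots,\xi_T$. It may use the order of the observations.

\paragraph{Out-of-Sample Guarantee.} Throughout, $a_T\to\infty$. A predictor is \emph{feasible} if
\begin{equation}\label{eq:feas}
\limsup_{T\to\infty}\frac1{a_T}\log\sup_{\Pb\in\cM}\Pb\big(c(x,\Pb)>\hat c_T(x)\big)\le-1\qquad\text{for all }x\in\cX .
\end{equation}
Uniformity in $\Pb$ takes the place of the smoothness that \cite{BVP} require of predictors.

\paragraph{Accuracy.} We write $\hat c\preceq\hat c'$ if, for all $x\in\cX$, $\Pb\in\cM^\circ$ and $\zeta>0$,
\[
\Pb\big(|\hat c_T(x)-c(x,\Pb)|\le(1+\zeta)\,|\hat c'_T(x)-c(x,\Pb)|\big)\to1 .
\]
A feasible predictor is \emph{strongly optimal} if it precedes every feasible predictor in this order.

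\subsection{Prescription Problems}

A \emph{prescriptor} is a sequence of pairs $(\hat x_T,\hat c^\star_T)$ of functions of the data: a decision and a bound on its cost. It is feasible if \eqref{eq:feas} holds for the event $\{c(\hat x_T,\Pb)>\hat c_T^\star\}$. The order and strong optimality are defined as before, using $|\hat c^\star_T-c^\star(\Pb)|$. Minimizers need not be unique, and we put
\[
\sigma^\star_\Pb=\min\{\sigma_\Pb(\ell_x):c(x,\Pb)=c^\star(\Pb)\}.
\]

\subsection{Summary of Results}

Let $\varphi=\psi^{-1}$. Thus $\varphi(a)$ is the lag at which dependence has fallen to order $e^{-a}$. Define
\begin{equation}\label{eq:G}
G(a)=\sum_{j\ge0}2^j\big(\varphi(a/2^j)-\varphi(1)\big)^+,\qquad r=\lim_{T\to\infty}\frac{G(a_T)}T\in[0,\infty].
\end{equation}
We assume that the limit exists; otherwise our results apply along subsequences. Subtracting $\varphi(1)$ only serves to truncate the sum.

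Our main result (Theorem \ref{thm:main}) is that for $r<1$ a strongly optimal prescriptor exists, and its bound at a regular law is
\begin{equation}\label{eq:law}
\hat c^\star_T=c^\star(\Pb)+\big(\sigma^\star_\Pb+o_\Pb(1)\big)\Delta_T,\qquad
\Delta_T=\sqrt{\frac{2a_T}{T-G(a_T)}} .
\end{equation}
For $r>1$ the robust prescriptor is strongly optimal. The same holds for prediction. Table \ref{tab} lists the regimes.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.7}
\begin{tabular}{|c||c|c|c|}
\hline
Regime & Subcritical, $r=0$ & Critical, $0<r<1$ & Supercritical, $r>1$\\
\hline\hline
Optimal predictor & $c+\sigma\sqrt{2a_T/T}$ & $c+\sigma\sqrt{2a_T/((1-r)T)}$ & $\max_i\ell(x,i)$\\
\hline
Consistency & Yes & Yes & No\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|c||c|c|}
\hline
Mixing rate & $G(a)\sim$ & Transition at $a_T\sim$\\
\hline\hline
$\psi(k)=\kappa k$ & $a\log_2(a)/\kappa$ & $\kappa T/\log_2T$\\
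\hline
$\psi(k)=\kappa k^\gamma,\ \gamma<1$ & $(a/\kappa)^{1/\gamma}/(1-2^{1-1/\gamma})$ & $\kappa(1-2^{1-1/\gamma})^\gamma\,T^\gamma$\\
\hline
\end{tabular}
\caption{The three regimes, with $c=c(x,\Pb)$ and $\sigma=\sigma_\Pb(\ell_x)$, and the location of the transition.}\label{tab}
\end{table}

Solving \eqref{eq:law} for $T$ shows that a margin $\varepsilon$ at confidence $1-e^{-a}$ takes about $2a\sigma^2/\varepsilon^2+G(a)$ observations. Dependence therefore enters in two separate ways. The dependence that is present changes the variance. The dependence that cannot be excluded removes $G(a)$ observations, whatever the loss, the true law and the constant $C$. Since $G(a)/a\to\infty$, the whole exponential regime of \cite{BVP} is supercritical.

The function $G$ arises as follows. To treat the two halves of the sample as independent at confidence $1-e^{-a}$, one discards $\varphi(a)$ observations between them. Each half must then supply only half of the exponent, so it can be split at the price $\varphi(a/2)$, and so on. We turn this scheme into a formulation, and we prove that no formulation of any kind can waste less.

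\paragraph{Limitations.} Our formulation is valid for every $T$, but its optimality is asymptotic and its tuning is not meant for small samples. It requires $C$ and $\psi$ to be known. For $r<1$ the upper bound holds on all of $\cM$, whereas the matching lower bound is proved on $\cM^\circ$. We do not treat $r=1$ or polynomial mixing.

\section{Related Work}

\subsection{Optimal Decision-Making}

The search for a least conservative formulation was initiated in \cite{VEK} and extended to general speeds in \cite{BVP}, where the variance penalty of \cite{MP} emerges as optimal. Heavy tails are treated in \cite{VZ}. Dependent data are considered in \cite{SVK,LSK} at exponential speed and in \cite{GS} at subexponential speeds. These three works start from a model, such as a Markov chain or a diffusion, in which a statistic obeys a deviation principle, and the rate function defines the ambiguity set. We start from the full mixing class and compete with all functions of the sample. The correction $G$ and the critical regime have no counterpart in those results.

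\subsection{Guarantees for Mixing Data}

The standard tool is to cut the sample into equal blocks \cite{Yu}. For $\psi(k)=\kappa k^\gamma$, blocking gives a Bernstein inequality with effective sample size of order $T^{\gamma/(1+\gamma)}$ \cite{MM}. Recent work moves the effect of mixing into lower-order terms \cite{ZTPM} and gives empirical Bernstein inequalities \cite{MMKP,Yuan}. Those of \cite{Yuan} have a sharp leading term with the long-run variance.

Closest to our construction are the papers of Merlev\`ede, Peligrad and Rio \cite{MPR09,MPR11}, from which we take the idea of placing the blocks on a Cantor set. They prove Bernstein inequalities for sums. In our notation, their moderate deviation principles hold for $a_T\ll T/(\log T\log\log T)^2$ when $\gamma=1$, and for $a_T\ll T^{\gamma/(2-\gamma)}$ when $\gamma<1$. We replace the sum by a recursively truncated product of the betting factors studied in \cite{WR}. This retains the Gaussian penalty for all $a_T\ll T/\log T$ and $a_T\ll T^\gamma$, respectively.

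On the negative side, Bryc and Dembo \cite{BD} show that a large deviation principle can fail under geometric mixing. Adamczak \cite{Ad} shows that a logarithm is needed in Bernstein's inequality for geometrically ergodic chains. Both results concern sums and do not bound the accuracy of general procedures. Our lower bound uses a signed hard-core expansion. Its positivity proof ends with the recursion behind the Lov\'asz local lemma \cite{Sh,SS}.

\section{Optimal Data-Driven Prediction}

We use two standard facts \cite{Br}. First, if $U\in[0,u]$ and $V\in[0,v]$ are functions of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ respectively, then
\begin{equation}\label{eq:cov}
|\Cov(U,V)|\le uv\,\beta(k).
\end{equation}
Hence, uniformly on $\cM$, the seminorm $\sigma_\Pb(f)$ is $O(|f|_\infty)$ and $\Var\sum_{t=1}^nf(\xi_t)=n\sigma_\Pb^2(f)+O(|f|_\infty^2)$. Second, the coefficient $\beta(k)$ of a coordinatewise function of countably many independent processes is at most the sum of their coefficients. Elementary properties of $G$ are collected in Lemma \ref{lem:G}.

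For $D\subset\mathbb Z$ we write $z_D=(z_t)_{t\in D}$ and $\Pb(z_D)=\Pb(\xi_D=z_D)$. Intervals are intervals of integers.

\subsection{Laws That Mimic the Data}

We say that laws $\mu_T\in\cM$ \emph{mimic} $\Pb$ if there is $\varepsilon>0$ such that
\[
\mu_T(z_{[1,T]})\ge e^{-(1-\varepsilon)a_T}\,\Pb(z_{[1,T]})
\]
on a set of words whose $\Pb$-probability tends to one. In that case, for events $E_T$ determined by the sample,
\begin{equation}\label{eq:mimic}
\limsup_{T\to\infty}a_T^{-1}\log\mu_T(E_T)\le-1\quad\Longrightarrow\quad\Pb(E_T)\to0 .
\end{equation}

Suppose that a chain $\Qb$ produces typical words of $\Pb$ at a cost of $I$ nats per symbol. A budget of $a$ nats then buys $a/I$ symbols. The next theorem, which drives all our lower bounds, says that a slight modification of $\Qb$ obtains $G(a)$ further symbols for free.

\begin{theorem}[Planting]\label{thm:plant}
Fix $m\ge0$ and $K\ge1$, and put $b=\log^2T$. Let $\Qb$ be a stationary Markov chain of order $m$ on a finite alphabet, with positive transition probabilities, under which every word of length $m$ has probability at least $1/K$. Let $\Pb$ be a stationary law, $\cG$ a nonempty set of words closed under taking contiguous subwords, and $I,a>0$. All of $\Qb,\Pb,\cG,I,a$ may depend on $T$. Assume that
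\begin{enumerate}
\item[(H1)] $\Pb(z_{D_0\cup\dots\cup D_h})\le K^h\prod_{i=0}^h\Pb(z_{D_i})$ for all disjoint intervals $D_0,\dots,D_h$;
\item[(H2)] $\Pb(z_D)\le e^{I|D|+b}\,\Qb(z_D\mid z_{D^c})$ for every interval $D$ and every $z$ with $z_D\in\cG$;
\item[(H3)] $G(a)\asymp T$, \ $a/(T\log T)\le I\le\log^2T$, \ and \ $\liminf\,(a/I+G(a))/T>1$.
\end{enumerate}
Then for all large $T$ there is a stationary law $\mu$ such that
\begin{enumerate}
\item[(i)] $\mu(z_{[1,T]})\ge\frac12e^{-a}\,\Pb(z_{[1,T]})$ whenever $z_{[1,T]}\in\cG$;
\item[(ii)] the one-step marginals of $\mu$ and $\Qb$ are within $T^{-2}$ in $\ell^1$;
\item[(iii)] $\|\mu\|\le(1+T^{-2})\|\Qb\|+T^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
We overwrite $\Qb$ with rare patches of $\Pb$ of many lengths. A plain patch would correlate its two ends and violate (iii). We therefore add signed copies of it with holes, so that it cancels exactly as soon as $g$ consecutive sites are unobserved. A patch with a hole consists of two shorter patches. The negative terms are thus absorbed if those two are jointly more likely than the long one. This condition leads to the recursion $G(a)\approx2G(a/2)+\varphi(a)$. The full proof is in Appendix \ref{app:plant}.
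\end{proof}

\subsection{The Supercritical Regime ($r>1$)}

The robust predictor $\hat c^{\,\mathrm R}(x)=\max_i\ell(x,i)$ never disappoints, so it is feasible.

\begin{lemma}\label{lem:far}
Let $r>1$, $\|\Pb\|<C$, $i\in\Sigma$ and $\zeta>0$. There is a law $\mu\in\cM$, not depending on $T$, that mimics $\Pb$ and has $\mu(\xi_0=i)\ge1-\zeta$.
\end{lemma}

\begin{proof}
Fix $r'\in(1,r)$ and define $a'_T$ by $G(a'_T)=r'T$. By Lemma \ref{lem:G}(c), $\limsup a'_T/a_T<1$. Apply Theorem \ref{thm:plant} on the alphabet $\{0,1\}$ with $m=0$, $K=1$, $I=2\log T$ and $a=a'_T$. The base chain is i.i.d.\ Bernoulli$(T^{-2})$, the planted law is the point mass on the all-ones sequence, and $\cG$ contains all words. We obtain a binary process $\chi^{(T)}$ whose law has $\|\cdot\|\le T^{-2}$. It equals $1$ at a given site with probability at most $2T^{-2}$, and on all of $[1,T]$ with probability at least $\frac12e^{-a'_T}$.

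Take the processes $\chi^{(T)}$, $T\ge T_0$, and a process $Y\sim\Pb$, all independent. Put $\xi_t=Y_t$ if $\chi^{(T)}_t=1$ for some $T\ge T_0$, and $\xi_t=i$ otherwise. The law $\mu$ of $\xi$ satisfies
\[
\|\mu\|\le\|\Pb\|+\sum_{T\ge T_0}T^{-2},\qquad \mu(\xi_0\ne i)\le2\sum_{T\ge T_0}T^{-2},\qquad \mu(z_{[1,T]})\ge\tfrac12e^{-a'_T}\Pb(z_{[1,T]})
\]
for all $T\ge T_0$. It remains to choose $T_0$ large.
\end{proof}

\begin{theorem}[Strong Optimality]\label{thm:robust}
Let $r>1$. Every feasible predictor satisfies $\hat c_T(x)\ge\hat c^{\,\mathrm R}(x)-o_\Pb(1)$ for all $x$ and all $\Pb$ with $\|\Pb\|<C$. Hence $\hat c^{\,\mathrm R}$ is strongly optimal.
\end{theorem}

\begin{proof}
Given $\zeta>0$, Lemma \ref{lem:far} provides a mimicking law $\mu$ with $c(x,\mu)\ge\hat c^{\,\mathrm R}(x)-\zeta$. The event $\{\hat c_T(x)<\hat c^{\,\mathrm R}(x)-\zeta\}$ is a disappointment under $\mu$. By \eqref{eq:mimic}, its $\Pb$-probability tends to zero.
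\end{proof}

\subsection{The Subcritical and Critical Regimes ($r<1$)}

Write $a=a_T$ and $s=T/a$. By Lemma \ref{lem:G}(b), $s\to\infty$. Set
\[
B=\log^2s,\qquad\omega=\min\{\log s,\sqrt a\},\qquad M=\lceil\log\omega\rceil,\qquad\bar a=(1+\omega^{-1/2})\,a .
\]

\paragraph{The tree.} Let $L$ be the power of two in $[Ts^{-1/4},2Ts^{-1/4})$, and take the complete binary tree with $L$ leaves. To height $j\in\{0,\dots,\log_2L\}$ we attach a share of the exponent, a cap and, for $j\ge1$, a gap:
\[
\alpha_j=2^j\bar a/L,\qquad A_j=\alpha_j+\alpha_j^{2/3}+B,\qquad g_j=\lceil\varphi(2A_{j-1}+B)\rceil .
\]
The leaves are blocks of $n$ consecutive observations, laid out from left to right. The two children of a node of height $j$ are separated by $g_j$ unused observations. The block length and the size of the bets are
\[
n=\lfloor(T-\Gamma)/L\rfloor,\qquad\theta=\sqrt{2\bar a/(nL)},\qquad\text{where }\Gamma=\sum_{j\ge1}L2^{-j}g_j .
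\]

Heights with $\alpha_j\le B^2$ contribute $O(LB^{2/\gamma})=o(T)$ to $\Gamma$. At the other heights, \eqref{eq:psi} gives $g_j\le(1+o(1))(\varphi(\alpha_j)-\varphi(1))$ uniformly in $j$. So $\Gamma\le(1+o(1))G(\bar a)+o(T)\le G(a)+o(T)$, by Lemma \ref{lem:G}(c). Consequently
\begin{equation}\label{eq:scales}
n\asymp s^{1/4},\qquad\theta\asymp s^{-1/2},\qquad\theta\le(1+o(1))\Delta_T,\qquad\alpha_0=\theta^2n/2 .
\end{equation}

\paragraph{The predictor.} Let $\cF=\{f\in M^{-1}\mathbb Z^d:|f|_\infty\le M\}$. For $f\in\cF$ and $|y|\le2M$, the following scores measure the evidence that the mean of $f$ is below $y$:
\[
w_v(f,y)=\begin{cases}
\log\big(1+\theta\sum_{t\in v}(y-f(\xi_t))\big)&\text{if $v$ is a leaf},\\[2pt]
\min\{A_j,\ w_{v'}(f,y)+w_{v''}(f,y)\}&\text{if $v$ has height $j$ and children $v',v''$.}
\end{cases}
\]
With $\tau=a+CLe^{-B}+\log|\cF|$, define
\begin{equation}\label{eq:tree}
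\cU_T=\big\{q\text{ in the simplex}:w_{\rm root}(f,\ip fq)\le\tau\ \ \forall f\in\cF\big\},\qquad\ctree(x)=\max_{q\in\cU_T}\ip{\ell_x}q .
\end{equation}
For all large $T$ we have $\omega>1$, $n\ge1$ and $3\theta nM\le1/2$, so the leaf scores are defined and at most $A_0$. For the remaining $T$, or if the set in \eqref{eq:tree} is empty, we let $\cU_T$ be the whole simplex. The scores are continuous and nondecreasing in $y$, so $\cU_T$ is a polytope. Thus $\ctree$ is a DRO predictor, and it is convex in $x$ whenever the loss is.

\begin{proposition}[Feasibility]\label{prop:feas}
For all $T$ and all $\Pb\in\cM$, we have $\Pb(p\notin\cU_T)\le e^{-a_T}$.
\end{proposition}

\begin{proof}
Fix $f\in\cF$ and take $y=\ip fp$. At a leaf, $\Eb e^{w_v}=1$. At a node of height $j\ge1$, the scores of both children are at most $A_{j-1}$. Hence \eqref{eq:cov} gives
\[
\Eb e^{w_v}\le\Eb e^{w_{v'}}\,\Eb e^{w_{v''}}+e^{2A_{j-1}}Ce^{-\psi(g_j)}\le\Eb e^{w_{v'}}\,\Eb e^{w_{v''}}+Ce^{-B}.
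\]
By induction, $\Eb e^{w_v}\le(1+Ce^{-B})^{2^j-1}$, so $\Eb e^{w_{\rm root}}\le\exp(CLe^{-B})$. Markov's inequality and a union bound over $\cF$ finish the proof.
\end{proof}

The caps are what allow the gaps to be short. We now show that they discard a negligible part of the evidence.

\begin{proposition}[Accuracy]\label{prop:acc}
For every $\Pb\in\cM$ we have $\ctree(x)\le c(x,\Pb)+(\sigma_\Pb(\ell_x)+o_\Pb(1))\Delta_T$, uniformly in $x$.
\end{proposition}

\begin{proof}
Fix $\zeta\in(0,1)$. For $f\in\cF$ put $t_f=(\sigma_\Pb^2(f)+1)/2+\zeta=O(M^2)$, and evaluate the scores at $y_f=\ip fp+\theta t_f$. All estimates below are uniform in $f$. Note that $M=O(\log\log s)$.

\emph{Leaves.} Let $Y=\theta\sum_{t\in v}(y_f-f(\xi_t))$. By \eqref{eq:scales},
\[
|Y|\le3\theta nM,\qquad\Eb Y=\theta^2nt_f,\qquad\Eb Y^2=\theta^2n(\sigma_\Pb^2(f)+o(1)),\qquad\Eb|Y|^3=o(\theta^2n).
\]
Since $\log(1+Y)\ge Y-Y^2/2-|Y|^3$, we get $\Eb w_v\ge\theta^2n(1/2+\zeta-o(1))\ge\alpha_0$. Also $\Var\,w_v=O(M^2\alpha_0)$.

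\emph{Sums of leaves.} For a node $v$ of height $j$, let $S_v$ be the sum of $w_l-\Eb w_l+\alpha_0$ over the leaves $l$ below $v$. Then $\Eb S_v=\alpha_j$. Two leaves that are $i$ positions apart are separated by at least $i\varphi(B)$ sites. By \eqref{eq:psi} and \eqref{eq:cov}, their scores have covariance $O((\theta nM)^2e^{-i^\gamma B})$. As $ne^{-B}\to0$, it follows that $\Var\,S_v=O(M^2\alpha_j)$.

\emph{Caps.} Write $j(v)$ for the height of $v$. We have $w_l\ge S_l$ at the leaves, and $\min\{A,S-D\}\ge S-(S-A)^+-D$ for $D\ge0$. Induction on the height gives
\[
w_{\rm root}\ge S_{\rm root}-\sum_{v\text{ internal}}(S_v-A_{j(v)})^+ .
\]
By the inequality $(x-t)^+\le x^2/(4t)$, the last sum has expectation at most
\[
O(M^2a)\sum_j\frac1{\alpha_j^{2/3}+B}=O\Big(\frac{M^2a}{\log s}\Big).
\]
Here we used that $\alpha_0\asymp s^{-3/4}$, so only $O(\log s)$ heights have $\alpha_j^{2/3}\le B$, and the remaining terms decay geometrically. Moreover $\Eb|S_{\rm root}-\bar a|=O(M\sqrt a)$. Hence $\Eb(\bar a-w_{\rm root})^+=O(M^2a/\omega)$.

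For large $T$ we have $\bar a-\tau\ge a\omega^{-1/2}/2$, because $Le^{-B}=O(a/s)$ and $\log|\cF|=O(\log M)$. Markov's inequality now gives
\[
\Pb\big(w_{\rm root}(f,y_f)\le\tau\text{ for some }f\in\cF\big)=O(M^{2d+2}\omega^{-1/2})\to0 .
\]

\emph{The ambiguity set.} By monotonicity and Proposition \ref{prop:feas}'s proof, with probability tending to one the set in \eqref{eq:tree} contains $p$, and all its elements satisfy $\ip f{q-p}\le\theta t_f$ for all $f\in\cF$. Taking $f$ to be a signed unit vector shows that $|q-p|_\infty=O(\theta)$. Next approximate $f_x=\ell_x/(\sigma_\Pb(\ell_x)+\zeta)$ within $1/M$ by a point of $\cF$. Since $\sigma_\Pb(f_x)\le1$, we obtain
\[
\ip{\ell_x}{q-p}\le\theta\,(\sigma_\Pb(\ell_x)+\zeta)(1+\zeta+O(1/M))
\]
for all $x$ and all $q\in\cU_T$. As $\zeta$ was arbitrary, the claim follows from \eqref{eq:scales}.
\end{proof}

For the converse, we tilt $\Pb$ and then plant $\Pb$ back into the tilted chain.

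\begin{lemma}\label{lem:near}
Let $r<1$, $\Pb\in\cM^\circ$, $\sigma_\Pb(f)=1$ and $\zeta\in(0,1)$. There are laws $\mu_T\in\cM$ that mimic $\Pb$ and whose marginals $q_T$ satisfy $q_T-p=O(\Delta_T)$ and $\ip f{q_T-p}=(1-\zeta+o(1))\Delta_T$.
\end{lemma}

\begin{proof}
We may assume that $\ip fp=0$ and that $\Pb$ has order $m\ge1$. Multiply each entry of its transition matrix on $\Sigma^m$ by $e^{\vartheta f(i)}$, where $i$ is the new symbol. Let $e^{\Lambda(\vartheta)}$ be the Perron root of the result. Normalizing by this root and its right eigenvector gives a positive stationary chain $\Qb_\vartheta$ of order $m$, with marginal $q_\vartheta$. By Perron--Frobenius theory (see \cite[Section 3.1]{DZ}), these objects are smooth in $\vartheta$, and
\[
\Lambda(\vartheta)=\vartheta^2/2+O(\vartheta^3),\qquad\ip f{q_\vartheta}=\Lambda'(\vartheta)=\vartheta+O(\vartheta^2),\qquad q_\vartheta-p=O(\vartheta).
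\]
The eigenvectors telescope along a word. So, uniformly over intervals $D$, sequences $z$ and small $|\vartheta|$,
\begin{equation}\label{eq:LR}
\log\frac{\Pb(z_D)}{\Qb_\vartheta(z_D)}=|D|\Lambda(\vartheta)-\vartheta\sum_{t\in D}f(z_t)+O(1),\qquad
\log\Eb_\Pb\, e^{\vartheta\sum_{t\in D}f(\xi_t)}=|D|\Lambda(\vartheta)+O(1).
\end{equation}
The transition probabilities are bounded below, so the first formula also holds with $\Qb_\vartheta(z_D\mid z_{D^c})$ in the denominator.

The eigenvalue condition gives $\beta_{\Qb_\vartheta}(k)=O(e^{-\kappa'k})$ uniformly for small $\vartheta$, for some $\kappa'>\lim_k\psi(k)/k$. Each $\beta_{\Qb_\vartheta}(k)$ is continuous in $\vartheta$. Hence $\|\Qb_\vartheta\|\to\|\Pb\|<C$ as $\vartheta\to0$. From now on, $\vartheta=(1-\zeta)\Delta_T$.

\emph{Case I: $r=0$.} By \eqref{eq:LR} and Chebyshev's inequality, the log-likelihood ratio of the sample is $((1-\zeta)^2+o_\Pb(1))a_T$. So $\mu_T=\Qb_\vartheta$ has the required properties.

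\emph{Case II: $0<r<1$.} Put
\[
I=(1+\zeta)\frac{\vartheta^2}2\le\frac{(1-\zeta)\,a_T}{T-G(a_T)} .
\]
Let $\cG$ consist of the words all of whose contiguous subwords $z_D$ satisfy $|D|\Lambda(\vartheta)-\vartheta\sum_{t\in D}f(z_t)\le I|D|+b/2$, where $b=\log^2T$. Then (H2) holds for large $T$. Condition (H1) holds because the transition probabilities of $\Pb$ are positive.

For $\lambda=\zeta/2$ and large $T$ we have $\lambda\Lambda(\vartheta)+\Lambda(-\lambda\vartheta)\le\lambda I$. Chernoff's bound, \eqref{eq:LR} and a union bound over subintervals give $\Pb(\xi_{[1,T]}\notin\cG)=O(T^2e^{-\lambda b/2})\to0$.

Take $a=(1-2\varepsilon)a_T$. Then $G(a)\asymp T$ and $I\asymp a/T$. By Lemma \ref{lem:G}(c), for small enough $\varepsilon>0$,
\[
\liminf\frac{a/I+G(a)}T\ge\frac{(1-2\varepsilon)(1-r)}{1-\zeta}+(1-2\varepsilon)^{1/\gamma}r>1 .
\]
So (H3) holds, and Theorem \ref{thm:plant} with base chain $\Qb_\vartheta$ provides $\mu_T$.
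\end{proof}

\begin{theorem}[Strong Optimality]\label{thm:pred}
Let $r<1$. Every feasible predictor satisfies
\[
\hat c_T(x)\ge c(x,\Pb)+(\sigma_\Pb(\ell_x)-o_\Pb(1))\Delta_T\qquad\text{for all }x\in\cX,\ \Pb\in\cM^\circ .
\]
The predictor $\ctree$ is strongly optimal.
\end{theorem}

\begin{proof}
Let $\sigma=\sigma_\Pb(\ell_x)$. If $\sigma>0$, apply Lemma \ref{lem:near} to $f=\ell_x/\sigma$. For large $T$, the event $\{\hat c_T(x)<c(x,\Pb)+(1-2\zeta)\sigma\Delta_T\}$ is a disappointment under $\mu_T$. By \eqref{eq:mimic}, its $\Pb$-probability tends to zero. Propositions \ref{prop:feas} and \ref{prop:acc} then give the comparison with $\ctree$.

If $\sigma=0$, the lower bound follows from feasibility. In this case the martingale part of $\sum_t\ell(x,\xi_t)$ vanishes, so $\ell(x,\xi_t)-c(x,\Pb)$ is the increment of a function of the state of the chain. Constant words have positive probability, and evaluating on them shows that $\ell_x$ is constant. Hence $\ctree(x)=c(x,\Pb)$ exactly.
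\end{proof}

\section{Optimal Data-Driven Prescription}

A prescriptor needs a guarantee only at the decision it selects. As with independent data, this freedom brings no gain. The \emph{tree prescriptor} and the \emph{robust prescriptor} return a minimizer and the minimum of $\ctree$ and $\hat c^{\,\mathrm R}$, respectively.

\begin{theorem}[Strong Optimality]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r<1$. For every $\Pb\in\cM$, the tree prescriptor disappoints with probability at most $e^{-a_T}$ for all $T$, and its bound is at most $c^\star(\Pb)+(\sigma^\star_\Pb+o_\Pb(1))\Delta_T$. For every $\Pb\in\cM^\circ$, every feasible prescriptor satisfies
\[
\hat c^\star_T\ge c^\star(\Pb)+(\sigma^\star_\Pb-o_\Pb(1))\sqrt{\frac{2a_T}{T-G(a_T)}} .
\]
The tree prescriptor is strongly optimal.
\item[(b)] Let $r>1$. For every $\Pb$ with $\|\Pb\|<C$, every feasible prescriptor satisfies $\hat c^\star_T\ge\min_x\max_i\ell(x,i)-o_\Pb(1)$. The robust prescriptor is strongly optimal.
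\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $p\in\cU_T$, no decision disappoints, so the guarantee follows from Proposition \ref{prop:feas}. The upper bound is Proposition \ref{prop:acc} at a minimizer of smallest long-run variance.

If $\sigma^\star_\Pb=0$, the lower bound follows from feasibility. Some minimizer then has constant loss, so the tree bound equals $c^\star(\Pb)$ with probability tending to one.

Now let $\sigma^\star_\Pb>0$ and $\zeta\in(0,1/2)$, and put $y_T=c^\star(\Pb)+(1-2\zeta)\sigma^\star_\Pb\Delta_T$. For a minimizer $x_0$, apply Lemma \ref{lem:near} to $f=\ell_{x_0}/\sigma_\Pb(\ell_{x_0})$. For every $x$,
\[
c(x,\mu_T)=c(x,\Pb)+\ip{\ell_x}{q_T-p}\ge c^\star(\Pb)+\big((1-\zeta)\sigma^\star_\Pb-o(1)-O(|\ell_x-\ell_{x_0}|_\infty)\big)\Delta_T .
\]
So $x_0$ has an open neighborhood $O$ on which $c(x,\mu_T)\ge y_T$ for all large $T$. By \eqref{eq:mimic}, $\Pb(\hat x_T\in O,\ \hat c^\star_T<y_T)\to0$. Finitely many such neighborhoods cover the set of minimizers. Outside their union, $c(x,\Pb)-c^\star(\Pb)$ is bounded away from zero. There $\hat c_T^\star<y_T$ is eventually a disappointment under $\Pb$ itself. Hence $\Pb(\hat c^\star_T<y_T)\to0$, which gives the lower bound and strong optimality.

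(b) Fix $\zeta>0$. For each $i$, Lemma \ref{lem:far} gives a mimicking law $\mu$ with $c(x,\mu)\ge\ell(x,i)-\zeta$ for all $x$. Thus $\Pb(\hat c^\star_T<\ell(\hat x_T,i)-\zeta)\to0$. A union bound over $i$ shows that $\hat c^\star_T\ge\max_i\ell(\hat x_T,i)-\zeta$ with probability tending to one.
\end{proof}

\section{Discussion and Generalizations}

The answer does not depend on the choice between the two most common mixing conditions. Propositions \ref{prop:feas} and \ref{prop:acc} use mixing only through \eqref{eq:cov}, which also holds for Rosenblatt's coefficient $\alpha(k)\le\beta(k)$. The lower bounds persist when the model is enlarged. Hence the same formulations are optimal when the guarantee is required for all stationary laws with $\alpha(k)\le Ce^{-\psi(k)}$.

The supercritical collapse is not caused by the uniformity in \eqref{eq:feas}. The law in Lemma \ref{lem:far} does not depend on $T$. So Theorems \ref{thm:robust} and \ref{thm:main}(b) also hold under the pointwise guarantee of \cite{BVP}.

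Two questions remain. One is whether \eqref{eq:law} is a lower bound at every $\Pb$ with $\|\Pb\|<C$. The obstacle is to tilt a general mixing process without slowing its mixing. The other is how, near $r=1$, the penalty grows from order $\sqrt{a_T/T}$ to order one.

\appendix

\section{Properties of $G$}

The function $\varphi$ is convex with $\varphi(0)=0$, so $\varphi(R)/R$ is nondecreasing. By \eqref{eq:psi}, $\varphi(tR)\le t^{1/\gamma}\varphi(R)$ for $t\ge1$.

\begin{lemma}\label{lem:G}
\leavevmode
\begin{enumerate}
\item[(a)] $G$ is convex, vanishes on $[0,1]$, and satisfies $G(R)-2G(R/2)=(\varphi(R)-\varphi(1))^+$.
\item[(b)] $G(R)\le(1+\log_2R)\varphi(R)$ for $R\ge1$, and $R\log R=O(G(R))$ as $R\to\infty$.
\item[(c)] $G(tR)\le(t^{1/\gamma}+o(1))G(R)$ as $R\to\infty$, uniformly for $t\in[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from \eqref{eq:G}. The sum $\sum_{2^j\le R}2^j\varphi(R/2^j)$ exceeds $G(R)$ by an amount in $[0,2R\varphi(1)]$. Each of its terms lies between $R\varphi(1)$ and $\varphi(R)$. This gives (b). It also gives $G(tR)\le t^{1/\gamma}G(R)+O(R)$, and (c) follows from (b).
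\end{proof}

\section{Proof of Theorem \ref{thm:plant}: Planting}\label{app:plant}

Throughout, $T$ is large. By (H3) and Lemma \ref{lem:G}, we have $a=o(T)$, $\log a\asymp\log T$ and $T=O(\varphi(a)\log T)$.

\subsection{The cost of a patch}

Define $R_0<a$ by $\varphi(R_0)=\varphi(a)\log^8T/a$. We claim that
\begin{equation}\label{eq:R0}
R_0\ge\log^8T,\qquad\log^6T=O(I\varphi(R_0)),\qquad R_0/I=o(T),\qquad G(R_0)/R_0=o(G(a)/a).
\end{equation}
The first claim holds because $\varphi(R)/R$ is nondecreasing. The second follows from $I\ge a/(T\log T)$. So does the third, since $R_0/a\le(\log^8T/a)^\gamma$.

For the fourth, suppose first that $R_0\ge\log^{10}T$. Then $G(R_0)/R_0=O(\varphi(a)/(a\log T))$ by Lemma \ref{lem:G}(b), and $\varphi(a)=O(G(a))$. If instead $R_0<\log^{10}T$, then $G(R_0)/R_0=O(\log\log T)\,\varphi(R_0)/R_0$. The terms of \eqref{eq:G} with $a/2^j\ge R_0$ give $G(a)/a\ge\frac12\log_2(a/R_0)\,\varphi(R_0)/R_0$, which proves the claim.

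Fix $0<\lambda<\lambda'<1$ with $\liminf(a/I+\lambda G(a))/T>1$. Let $G_0(R)=G(R)-RG(R_0)/R_0$ for $R\ge R_0$, and $G_0(R)=0$ for $R\le R_0$. Put
\[
N(R)=\frac{R-b}I+\lambda G_0(R),\qquad\rho=N^{-1}.
\]
The function $N$ is a convex increasing bijection of $\mathbb R$, so $\rho$ is concave and increasing. By \eqref{eq:R0}, $R_0<\rho(T)\le a$. Call a length $n\le T$ \emph{long} if $\rho(n)>R_0$, and \emph{short} otherwise. Short lengths have $\rho(n)=In+b$. For long $n$ define the hole length
\[
g(n)=\min\{n,\lfloor\lambda'\varphi(\rho(n))\rfloor\}.
\]
Since $n\ge(R_0-b)/I\to\infty$, we have $g(n)>2m$.

\begin{lemma}\label{lem:cost}
Let $n$ be long and $g=g(n)$.
\begin{enumerate}
\item[(a)] If $h\ge1$ and $n_0,\dots,n_h\ge0$ have sum at most $n-hg$, then $\sum_{i=0}^h\rho(n_i)\le\rho(n)-hb$.
\item[(b)] $\rho(n)\ge\psi(g+2m)+(2n/g+11)\log T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=\rho(n)$.

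(a) We first show that $n-g\le2N((R-b)/2)$. If $g=n$, this holds because $(R-b)/2\ge b$. Otherwise we use that $G_0(x)\ge G(x)-xG(R_0)/R_0$ for $x\ge0$. Together with convexity and Lemma \ref{lem:G}(a), this gives
\[
n-2N\Big(\frac{R-b}2\Big)\le\frac{2b}I+\lambda\Big(G(R)-2G\Big(\frac{R-b}2\Big)\Big)\le\frac{2b}I+\lambda\varphi(R)+\frac{2bG(R)}R .
\]
By \eqref{eq:R0} and Lemma \ref{lem:G}(b), the right side is $(\lambda+o(1))\varphi(R)\le g$, uniformly in $n$.

The function $\Phi(h)=(h+1)\rho\big((n-hg)/(h+1)\big)$ is concave on $[0,\infty)$, being the perspective of $\rho$ along a line. We have $\Phi(0)=R$, and we have just shown that $\Phi(1)\le R-b$. Hence $\sum_i\rho(n_i)\le\Phi(h)\le R-hb$.

(b) By \eqref{eq:psi}, $\psi(g+2m)\le((\lambda')^\gamma+o(1))R$. Since $n\le R/I+G(R)$, we get $n/g=O(R/\log^6T)$ from \eqref{eq:R0} and Lemma \ref{lem:G}(b). So the second term in (b) is $o(R)$.
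\end{proof}

\subsection{Signed patches}

A \emph{patch} is an interval $J$ of long length. We write $g_J=g(|J|)$, and $\bar J$ for $J$ extended by $m$ sites on each side. A \emph{family} is a finite set of patches whose extensions are disjoint. For an interval $J$ and $D\subset J$, put
\[
\pi_J(z_D)=\Pb(\xi_D=z_D,\ \xi_J\in\cG),\qquad S_{J,D}(z)=\frac{\pi_J(z_D)}{\Qb(z_D\mid z_{D^c})}.
\]
By the Markov property, $S_{J,D}$ depends only on $z_{\bar J}$. Also, $\Qb(z_D\mid z_{D^c})$ factorizes over parts of $D$ that are separated by at least $m$ sites. So for a family $\{J_i\}$, sets $D_i\subset J_i$ and any $V\subset\mathbb Z$,
\begin{equation}\label{eq:splice}
\Big[\prod_iS_{J_i,D_i}\cdot\Qb\Big]_V=\Big(\bigotimes_i[\pi_{J_i}]_{D_i\cap V}\Big)\otimes[\Qb]_{V\setminus\bigcup_iD_i},
\end{equation}
where $[\,\cdot\,]_V$ denotes the marginal on $V$. In words, $S_{J,D}$ overwrites the sites of $D$ with an independent sample from $\pi_J$.

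For a patch $J$ define
\[
u_J=e^{-\rho(|J|)}\sum_{\mathcal H}(-1)^{|\mathcal H|}S_{J,\,J\setminus\bigcup\mathcal H},\qquad u_J^+=e^{-\rho(|J|)}S_{J,J}\ge0,
\]
where $\mathcal H$ ranges over all sets of subintervals of $J$ of length $g_J$.

\begin{lemma}[Cancellation]\label{lem:cancel}
If some patch $J$ of a family contains $g_J$ consecutive sites outside $V$, then $[\prod_iu_{J_i}\cdot\Qb]_V=0$.
\end{lemma}

\begin{proof}
Adding that interval to $\mathcal H$, or removing it, changes the sign and leaves \eqref{eq:splice} unchanged.
\end{proof}

Group the terms of $u_J$ by the set $H=\bigcup\mathcal H$, and call the maximal runs of $H$ \emph{holes}. The coefficient of $H$ is a product over its holes. A hole of length $l$ is covered by intervals whose starting points advance by steps in $\{1,\dots,g\}$, where $g=g_J$. As in the cluster method of \cite{GJ}, its factor is the coefficient of $x^{l-g}$ in
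\[
-\frac1{1+x+\dots+x^g}=-\frac{1-x}{1-x^{g+1}} .
\]
So every $H$ has a coefficient in $\{-1,0,1\}$. At most $T^{2h}$ sets have $h$ holes, and $h\le|J|/g_J$. Let $\nu_J$ be $e^{-\rho(|J|)}$ times the number of sets $H$. With $\bar g_J=g_J+2m$, Lemma \ref{lem:cost}(b) gives
\begin{equation}\label{eq:nu}
\Eb_\Qb|u_J|\le\nu_J\le T^{-10}e^{-\psi(\bar g_J)} .
\end{equation}

For a finite interval $W$, let
\[
Z(W)=\sum\prod_iu_{J_i},\qquad Z^+(W)=\sum\prod_iu^+_{J_i}\ge1 .
\]
Both sums range over the families whose extensions lie in $W$, including the empty family. Both are functions of $z_W$.

\subsection{Positivity}

\begin{lemma}\label{lem:dom}
For every patch $J$ and every $z$, we have $|u_J-u_J^+|\le T^{-3}Z^+(\bar J)$.
\end{lemma}

\begin{proof}
Let $H$ have $h\ge1$ holes. Then $J\setminus H$ consists of intervals $D_0,\dots,D_h$, of which the first and last may be empty. Since $\cG$ is closed under subwords, (H1) gives $S_{J,J\setminus H}\le K^h\prod_iS_{D_i,D_i}$.

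If $D_i$ is short, then $S_{D_i,D_i}\le e^{\rho(|D_i|)}$ by (H2). If $D_i$ is long, then $S_{D_i,D_i}=e^{\rho(|D_i|)}u^+_{D_i}$. Because $g_J>2m$, the long pieces form a family with extensions in $\bar J$. By Lemma \ref{lem:cost}(a),
\[
e^{-\rho(|J|)}S_{J,J\setminus H}\le K^he^{-hb}Z^+(\bar J).
\]
Summing over $H$ gives the factor $\sum_{h\ge1}(KT^2e^{-b})^h\le T^{-3}$.
\end{proof}

\begin{lemma}\label{lem:pos}
For every $W$ and every $z$, we have $Z(W)\ge(1-2T^{-2})^{|W|}Z^+(W)$.
\end{lemma}

\begin{proof}
Fix $z$ and write $u_J=u_J^++\eta_JZ^+(\bar J)$, where $|\eta_J|\le T^{-3}$. Substitute this in $Z(W)$ and expand each $Z^+(\bar J)$. Collecting terms by the family $\mathcal C$ of all patches that carry a factor $u^+$, we get
\[
Z(W)=\sum_{\mathcal C}Y^{\mathcal C}\prod_{J\in\mathcal C}u_J^+,\qquad Y^{\mathcal C}=\sum_{\mathcal D}\prod_{J\in\mathcal D}\eta_J .
\]
Here $\mathcal D$ ranges over the families of \emph{available} patches. A patch $J$ is available if $\bar J\subset W$ and the extension of each member of $\mathcal C$ is either contained in $\bar J$ or disjoint from it.

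Fix $\mathcal C$. Let $Y_t$ be the sum $Y^{\mathcal C}$ restricted to families whose extensions lie in the first $t$ sites of $W$. Then $Y_0=1$ and
\[
Y_t=Y_{t-1}+\sum_J\eta_JY_{t-|\bar J|},
\]
where the sum is over the at most $T$ available patches whose extension ends at the $t$-th site. We show by induction that $Y_t\ge(1-2T^{-2})Y_{t-1}>0$. Since $|\bar J|\le2T$, the induction hypothesis gives $0<Y_{t-|\bar J|}\le2Y_{t-1}$. The sum is therefore at least $-2T^{-2}Y_{t-1}$, as required. Hence $Y^{\mathcal C}\ge(1-2T^{-2})^{|W|}$ for every $\mathcal C$.
\end{proof}

\subsection{The law $\mu$ and properties (i) and (ii)}

By Lemma \ref{lem:pos}, and Lemma \ref{lem:cancel} with $V=\emptyset$, the measure $\mu^W=Z(W)\cdot\Qb$ is a probability measure. Only families all of whose patches meet $V$ contribute to its marginal on a finite set $V$. That marginal is therefore the same for all $W$ containing the $2T$-neighborhood of $V$. These marginals are consistent and translation invariant, so they define a stationary law $\mu$.

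For $W=[-2T,3T]$, Lemma \ref{lem:pos} gives $Z(W)\ge\frac12u^+_{[1,T]}$. With \eqref{eq:splice} and $\rho(T)\le a$, this proves (i). The marginal at one site differs from that of $\Qb$ only through single patches containing that site. There are at most $T^2$ of them, so (ii) follows from \eqref{eq:nu}.

\subsection{Property (iii)}

Fix $k\ge1$ and a finite interval $W\supset[0,k]$. Put $A=(-\infty,0]$, $A'=[k,\infty)$ and $V=A\cup A'$. We bound the total mass $\|\cdot\|_1$ of
\[
[\mu^W]_V-[\mu^W]_A\otimes[\mu^W]_{A'} .
\]

\paragraph{Expansion.} Let $J$ range over $\emptyset$ and the patches with $\{0,1\}\subset\bar J\subset W$. Let $J'$ range over $\emptyset$ and the patches with $\{k-1,k\}\subset\bar J'\subset W$. Each takes $O(T^2)$ values. We set $u_\emptyset=\nu_\emptyset=1$ and $\bar g_\emptyset=0$, and the extension of $\emptyset$ is empty.

Let $F_J$ be $Z$ of the part of $W$ to the left of $\bar J$, with $F_\emptyset=Z(W\cap A)$. Define $F'_{J'}$ symmetrically on the right. These functions are nonnegative. By Lemma \ref{lem:cancel}, each has conditional $\Qb$-expectation one given the coordinates outside its interval.

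Call $J$ a \emph{bridge} if $\bar J\supset[0,k]$. Call $(J,J')$ \emph{separated} if $\bar J\cap\bar J'=\emptyset$, $k\notin\bar J$ and $0\notin\bar J'$. Patches that miss the observed sites cancel, so
\begin{align*}
[\mu^W]_V&=\sum_{(J,J')\text{ separated}}[F_Ju_Ju_{J'}F'_{J'}\Qb]_V+\sum_{J\text{ bridge}}[F_Ju_JF'_J\Qb]_V,\\
[\mu^W]_A\otimes[\mu^W]_{A'}&=\sum_{J,J'}[F_Ju_J\Qb]_A\otimes[u_{J'}F'_{J'}\Qb]_{A'} .
\end{align*}

\paragraph{Bridges and pairs that are not separated.} A bridge term has mass at most $\nu_J$. A bridge contains at least $k-2m-1$ consecutive sites outside $V$, so its term vanishes unless $k\le\bar g_J$.

A term of the second line has mass at most $\nu_J\nu_{J'}$. By Lemma \ref{lem:cancel}, it vanishes unless $\bar J\subset(-\infty,\bar g_J)$ and $\bar J'\subset(k-\bar g_{J'},\infty)$. If the pair is not separated, this forces $k\le\bar g_J+\bar g_{J'}$.

The function $\psi$ is increasing and subadditive. So by \eqref{eq:nu}, all these terms together have mass $O(T^{-6})e^{-\psi(k)}$.

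\paragraph{Separated pairs.} Let $1+\delta_k$ be the density of $[\Qb]_V$ with respect to $[\Qb]_A\otimes[\Qb]_{A'}$. It depends only on the last $m$ sites of $A$ and the first $m$ sites of $A'$. Hence $|\delta_k|\le K^2\beta_\Qb(k)$.

For the pair $(\emptyset,\emptyset)$, the two terms differ by $F_\emptyset F'_\emptyset\,\delta_k\cdot([\Qb]_A\otimes[\Qb]_{A'})$. No patch occurring in $F_\emptyset$ or $F'_\emptyset$ meets the $2m$ sites on which $\delta_k$ depends. By Lemma \ref{lem:cancel}, both factors have conditional mean one given these sites. The difference therefore has mass exactly $2\beta_\Qb(k)$.

For any other separated pair, expand $u_J$ and $u_{J'}$ into terms $S_{J,D}$ and $S_{J',D'}$. Then $D\cap V\subset A$ and $D'\cap V\subset A'$. By \eqref{eq:splice}, the corresponding terms of the two lines differ in one factor only. The first has $[\Qb]_{(A\setminus D)\cup(A'\setminus D')}$, and the second has $[\Qb]_{A\setminus D}\otimes[\Qb]_{A'\setminus D'}$. The density of the former with respect to the latter is a conditional average of $1+\delta_k$. So the pair contributes at most $K^2\beta_\Qb(k)\nu_J\nu_{J'}$, and all such pairs contribute $O(T^{-8})\beta_\Qb(k)$.

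\paragraph{Conclusion.} Adding these bounds gives
\[
\tfrac12\big\|[\mu^W]_V-[\mu^W]_A\otimes[\mu^W]_{A'}\big\|_1\le(1+O(T^{-8}))\,\beta_\Qb(k)+O(T^{-6})\,e^{-\psi(k)},
\]
uniformly in $k$ and $W$. On any finite set of sites, $\mu$ agrees with $\mu^W$ for large $W$. So the same bound holds for $\beta_\mu(k)$, which proves (iii). \qed

\end{document}
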